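# A Short Convergence Proof for an Iterative Method for Computing the Generalized Inverse

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xia, Chen and Shan proved that their KKT-based iteration for the generalized inverse of a real matrix converges, in exact arithmetic, from every initial matrix. We give a shorter proof of this theorem. The adaptive step of the method lies between a fixed step and the step that minimizes the error, so it reduces the error at least as much as a fixed linear contraction does. The argument uses no optimality theory, summation of residuals, compactness or error bound theorem. It also gives the limit in closed form and, for every nonzero matrix, an explicit linear rate. Convergence of the accelerated version of the method follows from one further identity.

**Keywords:** Generalized inverse, iterative method, global convergence, linear rate, Richardson iteration

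## I. INTRODUCTION

Every real matrix $A$, whatever its shape and rank, has a unique Moore–Penrose generalized inverse $A^+$ [1]. It maps the data of a linear least-squares problem to the solution of least norm, which explains its use in regression, signal processing and control.

Numerical methods for $A^+$ either factorize the matrix [2] or iterate. The Newton iteration [3] is fast but needs a suitable starting matrix. The proximal iteration of Maréchal and Rondepierre [4] converges from any start, to a least-squares solution of $AX=I$ that may depend on that start. Xia, Chen and Shan [5] iterate instead on the multiplier $Y$ of a KKT system, with an adaptive step. Their main result [5, Theorem 1] says that the multipliers converge from any start and that $A^+$ can always be recovered from the limit. Its proof follows the pattern of the projection and contraction methods for variational inequalities [6,7,8], in which the decrease of the error is bounded below in terms of the residual.

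Here we prove that theorem, with no added assumption, by comparing step lengths. We write down the limit in advance. The adaptive step is never shorter than a certain constant, and it never passes the point of the search line nearest to that limit. It therefore does at least as well as the constant step, whose effect is read off from eigenvalues.

Each ingredient has a precedent. Comparing an exact line search with a fixed (Richardson) step is a classical way to analyze steepest descent [9, Chapter XV]. The inequality that prevents overshooting is a special case of He's [6]. Measuring the error from the solution nearest to the starting point is standard for singular systems; see [4,10]. Our contribution is to combine them into a proof that dispenses with the residual analysis. The only outside facts used are the singular value decomposition and the fact that the norm of a symmetric operator is its largest absolute eigenvalue.

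Section II fixes the notation, and Section III proves the main theorem. Section IV treats the accelerated method. Two examples appear in Section V, and Section VI concludes.

## II. FORMULATIONS

Let $A\in\mathbb R^{m\times n}$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The matrix $A^+$ is the unique $X$ such that $AXA=A$, $XAX=X$, and both $AX$ and $XA$ are symmetric. The KKT systems of [5], numbered (9) and (10) there, are

$$X=A^TAY,\qquad (A^TA)^2Y=A^T, \tag{1}$$

and

$$X=AA^TZ,\qquad (AA^T)^2Z=A. \tag{2}$$

We assume neither their solvability nor their connection with $A^+$.

For $A\ne0$ of rank $r$, take a compact singular value decomposition

$$A=U\Sigma V^T,\qquad U^TU=V^TV=I_r,\qquad \Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r),$$

with $\sigma_1\ge\dots\ge\sigma_r>0$. Substitution in the four defining conditions gives $A^+=V\Sigma^{-1}U^T$. Put

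$$B=(A^TA)^2=V\Sigma^4V^T,$$

and let $S$ be the column space of $V$. Then $B$ maps $S$ to itself, and its eigenvalues on $S$ lie between $\mu=\sigma_r^4>0$ and $\nu=\sigma_1^4$. The constant step and the rate will be

$$\tau=\frac1{(1+\nu)^2},\qquad q=1-\tau\mu(1+\mu)\in(0,1). \tag{3}$$

These quantities occur only in the analysis. The algorithms do not compute them.

## III. THE ITERATIVE METHOD

We recall the two algorithms of [5], omitting the stopping tests so that each generates an infinite sequence.

**Iterative algorithm (I).** Choose any $Y^{(0)}\in\mathbb R^{n\times m}$. To obtain $Y^{(k+1)}$, update each column $y$ of $Y^{(k)}$ by

$$y\ \longmapsto\ y+h\,(I+B)(a-By),\qquad h=\frac{\|a-By\|^2}{\|(I+B)(a-By)\|^2}, \tag{4}$$

where $B=(A^TA)^2$ and $a$ is the corresponding column of $A^T$. A column whose residual $a-By$ is zero is left unchanged.

**Iterative algorithm (II).** Choose any $Z^{(0)}\in\mathbb R^{m\times n}$. Generate $Z^{(k)}$ by the same rule, with $(AA^T)^2$ in place of $B$ and the columns of $A$ in place of those of $A^T$.

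In [5], algorithm (I) is used for $m\ge n$ and algorithm (II) for $m<n$. The proof below does not need this distinction.

**Remark 1.** Some formulas are misprinted in the text of [5] available to us. The step in (4) is the one used in the proof of Theorem 1 there. We read the formulas for $A^+$ in that theorem as $A^+=A^TAY^*$ and $A^+=(AA^TZ^*)^T$, in agreement with Section II and Theorem 2 of [5].

We know of two earlier routes to convergence. Both start from the inequality

$$\|y^{(k+1)}-y^*\|^2\le\|y^{(k)}-y^*\|^2-h\,\|a-By^{(k)}\|^2, \tag{5}$$

valid whenever $By^*=a$.

The first route is that of [5]. It sums (5) over columns and iterations to show that the residual tends to zero. It then extracts a convergent subsequence and uses monotonicity again to pass to the whole sequence. The existence of $y^*$ and the recovery of $A^+$ rest on a minimum-norm characterization of $A^+$ and the KKT theorem.

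The second route recognizes (4) as He's method [6] for a linear variational inequality on the whole space. Linear rates are known for methods of this kind [7,8]. They are obtained by combining (5) with an error bound, such as [11], that converts the residual back into a distance from the solution set.

The following proof uses neither (5) nor any of these later stages.

**Theorem 1.** *Let $A$ be any real $m\times n$ matrix.*

*(i) For every $Y^{(0)}$, the iterates of algorithm (I) converge to a matrix $Y^*$ that satisfies (1) with $X=A^+$. In particular, $A^+=A^TAY^*$.*

*(ii) For every $Z^{(0)}$, the iterates of algorithm (II) converge to a matrix $Z^*$ that satisfies (2) with $X=(A^+)^T$. In particular, $A^+=(AA^TZ^*)^T$.*

*If $A\neq0$, then with $q$ as in (3),*

$$\|Y^{(k)}-Y^*\|_F\le q^k\|Y^{(0)}-Y^*\|_F,\qquad \|Z^{(k)}-Z^*\|_F\le q^k\|Z^{(0)}-Z^*\|_F .$$

**Proof.** If $A=0$, the iterates are constant and all the equations read $0=0$. Otherwise set

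$$Y^*=V\Sigma^{-3}U^T+(I-VV^T)Y^{(0)}. \tag{6}$$

Then $BY^*=V\Sigma U^T=A^T$ and $A^TAY^*=V\Sigma^{-1}U^T=A^+$, and the columns of $Y^{(0)}-Y^*$ lie in $S$.

Suppose that a column $e$ of $Y^{(k)}-Y^*$ lies in $S$. The corresponding residual is $-Be$, so a zero error stays zero. If $e\ne0$, then $d=(I+B)Be$ is a nonzero vector of $S$, and the next error is $e-hd\in S$. Since $\|d\|\le(1+\nu)\|Be\|$ and $e^Td=e^TBe+\|Be\|^2\ge\|Be\|^2$, we have

$$\tau\ \le\ h=\frac{\|Be\|^2}{\|d\|^2}\ \le\ \frac{e^Td}{\|d\|^2}. \tag{7}$$

The parabola $t\mapsto\|e-td\|^2$ decreases up to its vertex, which is at the right-hand member of (7). Hence

$$\|e-hd\|\ \le\ \|e-\tau d\|=\big\|\big(I-\tau(I+B)B\big)e\big\|\ \le\ q\,\|e\|. \tag{8}$$

The last inequality holds because the symmetric matrix $I-\tau(I+B)B$ has, on $S$, eigenvalues $1-\tau\lambda(1+\lambda)$ with $\mu\le\lambda\le\nu$, and these lie in $(0,q]$. Induction on $k$ gives (i) and its rate.

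Part (ii) is part (i) applied to $A^T=V\Sigma U^T$, which has the same $q$ and has generalized inverse $(A^+)^T$. ∎

**Remark 2.** The choice (6) would also shorten the second route above. Inserting $h\ge\tau$ and the elementary error bound $\|Be\|\ge\mu\|e\|$ on $S$ into (5) gives the factor $(1-\tau\mu^2)^{1/2}$. The comparison (8) avoids deriving (5), and its factor is strictly smaller, since $q<1-\tau\mu^2$. When all nonzero singular values of $A$ are equal, $h=\tau$ and $e-hd=qe$, so the rate in Theorem 1 is attained.

## IV. ACCELERATION SCHEME

The accelerated algorithms of [5] replace the adaptive step by a fixed preconditioner.

**Improved iterative algorithm (I).** From any $Y^{(0)}\in\mathbb R^{n\times m}$, compute

$$Y^{(k+1)}=Y^{(k)}+(I+B)^{-1}\big(A^T-BY^{(k)}\big). \tag{9}$$

**Improved iterative algorithm (II).** From any $Z^{(0)}\in\mathbb R^{m\times n}$, run (9) with $A^T$ in place of $A$.

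The same limit (6) gives the second theorem of [5]. The iteration is of proximal type, and the rate below has the familiar form for such iterations; compare [4, Proposition 2.1].

**Theorem 2.** *For every real $A$ and every initial matrix, statements (i) and (ii) of Theorem 1 hold for the improved algorithms, with the same limits. If $A\ne0$, the error estimates hold with $1/(1+\mu)$ in place of $q$.*

**Proof.** For $A=0$ the iterates are again constant. Otherwise take $Y^*$ from (6). Substituting $A^T=BY^*$ in (9) gives

$$Y^{(k+1)}-Y^*=(I+B)^{-1}\big(Y^{(k)}-Y^*\big).$$

The columns of the initial error lie in $S$, and $(I+B)^{-1}$ maps $S$ to itself with norm $1/(1+\mu)$. This proves (i), and replacing $A$ by $A^T$ proves (ii). ∎

By (3), $1/(1+\mu)\le q$, with equality exactly when $\mu=\nu$.

## V. ILLUSTRATIVE EXAMPLES

Both examples can be checked by hand. Neither is needed for the proofs.

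**Example 1.** Let $A=\operatorname{diag}(1,\sqrt3)$, so that $B=\operatorname{diag}(1,9)$, $\tau=0.01$ and $q=0.98$. For the error $e=(45,1)^T$ we have $Be=(45,9)^T$ and $d=(90,90)^T$. The three steps in (7) give the following errors.

| Step | $t$ | $(e-td)^T$ | Norm (rounded) |
|---|---|---|---|
| constant | $0.01$ | $(44.1,\ 0.1)$ | $44.10$ |
| adaptive | $0.13$ | $(33.3,\ -10.7)$ | $34.98$ |
| error-minimizing | $23/90$ | $(22,\ -22)$ | $31.11$ |

All three norms are below $q\|e\|\approx44.11$. However, the matrix of the adaptive step is

$$I-h(I+B)B=\operatorname{diag}(0.74,\,-10.7),$$

which is not a contraction, and the residual norm more than doubles. Thus Theorem 1 cannot be obtained by bounding the norm of each iteration matrix. This is why (8) compares the two steps on the current error vector only.

**Example 2.** For the $6\times4$ matrix of rank 2 in [5, Example 1],

$$A^TA=\begin{pmatrix}4&-2&-2&-2\\-2&4&-2&-8\\-2&-2&4&10\\-2&-8&10&28\end{pmatrix}.$$

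Its nonzero eigenvalues are $6$ and $34$, so $\mu=36$ and $\nu=1156$. Theorem 1 guarantees the factor $q=1-1332/1157^2\approx0.999$, while Theorem 2 guarantees $1/37$. For (9) with $Y^{(0)}=0$, the identity in the proof of Theorem 2 gives

$$\|A^TAY^{(k)}-A^+\|_F^2=\frac{37^{-2k}}{6}+\frac{1157^{-2k}}{34}.$$

The error first falls below $10^{-8}$ at $k=5$, which agrees with the iteration count reported in [5].

## VI. CONCLUSION

Once the limit is written down, the global convergence theorem of Xia, Chen and Shan follows from the two-sided step estimate (7) and the monotonicity of a parabola. The proof covers every real matrix and every starting point in exact arithmetic. For nonzero matrices it also supplies a linear rate, and the same limit formula settles the accelerated method.
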